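# Long-Step Chain of LoRA: The Rank Sets the Exponent of Acceleration without Optimizer State

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Asymmetric Chain of LoRA (RAC-LoRA) fine-tunes a model through a sequence of rank-$r$ updates and keeps only the merged weights between them. Its known guarantees are those of gradient descent, slowed by a factor $1/\lambda$, where $\lambda=r/m$ is the relative rank. Standard momentum would improve them, but it needs a second full-size matrix. We determine how much faster the chain can be made through its stepsizes alone, and find that the rank controls the *exponent* of the rate. At every rank, an explicit schedule converges at rate $O(T^{-1-\sqrt\lambda/600})$ on all smooth convex losses. Conversely, for $\lambda\le1/2$, no schedule beats $T^{-p}$, where $p=1+\frac2\pi\arcsin\sqrt\lambda$. The optimal exponent is therefore $1+\Theta(\sqrt{r/m})$. For a linear layer with squared loss the arcsine formula is exact: the optimal chain length is $\Theta(\lambda^{-1}\kappa^{1/p}\log(1/\varepsilon))$, with absolute constants. Above logarithmic rank, adaptive stepsizes face essentially the same barrier. The upper bound applies to every unbiased gradient estimator of bounded relative variance, including randomized coordinate descent.

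## 1 Introduction

Fine-tuning a large pre-trained model is often limited by memory. Besides the weights, one has to store a gradient and an optimizer state, each at least as large as the model.

**Parameter-Efficient Fine-Tuning.** LoRA (Hu et al., 2021) reduces this cost by training a product $BA$ of two thin matrices. A single product cannot represent an update of high rank, so Chain of LoRA (Xia et al., 2024) repeatedly merges the product into the weights and starts a new one. We call each such round a *link*.

### 1.1 Randomized Asymmetric Chain of LoRA (RAC-LoRA)

Malinovsky et al. (2024) obtained a provably convergent chain by sampling one factor of each link at random and training only the other. For weights $W\in\mathbb R^{m\times n}$, a sampled factor $B^t\in\mathbb R^{m\times r}$ and one gradient step per link, their method is

$$W^{t+1}=W^t-\gamma_tH^tg^t,\qquad H^t=B^t\big((B^t)^\top B^t\big)^\dagger(B^t)^\top. \tag{1}$$

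Here $g^t$ is $\nabla f(W^t)$ or an estimate of it, and the LoRA scaling factor is absorbed in $\gamma_t$. Only the $r\times n$ matrix $(B^t)^\top g^t$ has to be formed. If $\mathbb E[H^t]=\lambda I$, a constant stepsize reaches relative error $\varepsilon$ after $O(\lambda^{-1}\kappa\log(1/\varepsilon))$ links, where $\kappa$ is the condition number.

Sokolov et al. (2025) added variance reduction and compression to this framework. Mu and Klabjan (2025) and Wang et al. (2026) analyzed a single adapter with both factors trained.

### 1.2 Acceleration by Stepsizes

Full gradient descent can be accelerated without momentum. For quadratics this is classical (Young, 1953). For smooth convex functions it was shown by Altschuler and Parrilo (2023a,b) and by Grimmer et al. (2024). Their schedules contain rare, very long steps and reach the *silver rate* $T^{-\log_2(1+\sqrt2)}\approx T^{-1.27}$. Altschuler and Parrilo (2023a, Section 6) asked whether this mechanism extends to noisy gradients and to coordinate descent.

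## 2 Problem Formulation and Summary of Contributions

### 2.1 Problem Formulation

We minimize a loss $f:\mathbb R^{m\times n}\to\mathbb R$ from pre-trained weights $W^0$, using update (1). A *schedule* is a sequence of real stepsizes fixed in advance. Norms are Frobenius norms. We treat left sketches throughout; right sketches follow by transposition.

**Assumption 2.1.** The loss $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^\star$ at some $W^\star$. We write $R=\|W^0-W^\star\|$.

**Assumption 2.2.** The projections $H^t$ are i.i.d., with $\mathbb E[H^t]=\lambda I$ and $\lambda>0$.

Gaussian factors and uniformly sampled coordinate factors both give $\lambda=r/m$.

**Assumption 2.3.** Given the past, $g^t$ is independent of the fresh sketch $H^t$, has mean $\nabla f(W^t)$, and has second moment at most $\beta(\|\nabla f(W^t)\|^2+\sigma^2)$, where $\beta\ge1$.

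Exact gradients correspond to $\beta=1$ and $\sigma=0$.

### 2.2 No Accelerated Theory for Chains without State

Existing results do not say whether (1) can be accelerated.

- Accelerated coordinate and stochastic methods (Nesterov, 2012; Vaswani et al., 2019) maintain a second full-size sequence. This gives up the memory saving of LoRA.
- Long-step guarantees for stochastic gradients (Bai et al., 2025; Bai and Zhou, 2026; arXiv:2612.38556) concern additive noise, and give gains when that noise is small. The variance of the sketch is $1/\lambda-1$ times the squared gradient norm, so it dominates the signal at every link.
- Computations by Vernimmen and Glineur (2025) show that silver stepsizes are sensitive to adversarial relative errors.
- Averaging many sketches at one point would reduce the variance, but this amounts to a link of larger rank.

### 2.3 Contributions

Define

$$p(\lambda)=1+\frac2\pi\arcsin\sqrt\lambda,\qquad\text{so that}\qquad \frac2\pi\sqrt\lambda\le p(\lambda)-1\le\sqrt\lambda .$$

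**Table 1.** Results for update (1) with exact gradients, up to absolute constants. The last two rows assume $\lambda\le1/2$. PL denotes the Polyak–Łojasiewicz condition.

| Losses | Stepsizes | Error after $T$ links, divided by $LR^2$ | Links under PL, divided by $\log(1/\varepsilon)$ |
|---|---|---|---|
| Smooth, PL (Malinovsky et al.) | constant | – | $O(\kappa/\lambda)$ |
| Smooth convex (Thms. 5.2, 5.3) | Algorithm 1 | $O\big((\lambda T)^{-1-\sqrt\lambda/600}\big)$ | $O\big(\kappa^{1-\sqrt\lambda/600}/\lambda\big)$ |
| Least squares (Thm. 5.4, Cor. 5.5) | any schedule | $\Omega\big((\lambda T)^{-p(\lambda)}\big)$ | $\Omega\big(\kappa^{1/p(\lambda)}/\lambda\big)$ |
| Least squares (Thm. 5.4) | power law | – | $O\big(\kappa^{1/p(\lambda)}/\lambda\big)$ |

- **Acceleration at every rank.** Stepsizes alone improve the exponent of RAC-LoRA on all smooth convex losses, even for $r=1$. The proof allows any finite relative variance and needs no growing batches.
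- **The size of the gain.** The optimal exponent is $1+\Theta(\sqrt\lambda)$. For least squares we find the exact exponent and the optimal chain length up to absolute constants.
- **Adaptive stepsizes.** On a single least-squares problem, the lower bound extends to line searches and all other adaptive rules, once the rank is at least logarithmic (Theorem 5.6).

**Coordinate Descent and Federated Learning.** For $n=r=1$ and coordinate sketches, (1) is randomized coordinate descent in dimension $m$. Its optimal exponent over schedules is thus $1+\Theta(m^{-1/2})$, which answers the question of Altschuler and Parrilo for this method. Federated RAC-LoRA with one local step is also of the form (1), with $g^t$ the cohort average. In that case $T$ counts communication rounds.

## 3 Why Low Rank Resists Long Steps

Consider a linear layer with squared loss and input covariance $\Sigma$:

$$f(W)=\tfrac12\|(W-W^\star)\Sigma^{1/2}\|^2 . \tag{2}$$

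Let $\Sigma u=au$ and $w^t=(W^t-W^\star)u$. With exact gradients, $w^{t+1}=(I-sH^t)w^t$, where $s=\gamma_ta$. Hence

$$\|w^{t+1}\|^2=\|w^t\|^2-(2s-s^2)\|H^tw^t\|^2. \tag{3}$$

In expectation, a link multiplies $\|w^t\|^2$ by

$$q_\lambda(s)=1-2\lambda s+\lambda s^2 .$$

At full rank $q_1(1)=0$, so one well-chosen step erases the error that a long step creates at curvature $a$. At low rank $q_\lambda\ge1-\lambda$, and errors can only be damped gradually.

The following estimate is only motivation for our construction. A link moves on average as far as the gradient flow does in time $\eta=\lambda\gamma$. It also adds noise of size about $\eta\|\nabla f\|/\sqrt\lambda$, which the flow needs time $\eta/\sqrt\lambda$ to absorb. Long steps of one size can therefore cover a fraction of about $\sqrt\lambda$ of the flow time. If this saving can be repeated at each of $\log\kappa$ scales, the total gain is $\kappa^{\Theta(\sqrt\lambda)}$. The difficulty is that each scale amplifies the noise created at all the others.

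## 4 Long-Step RAC-LoRA

We describe a schedule as a partition of an interval of flow time. Set

$$K=\frac\beta\lambda,\qquad h=\frac1L,\qquad \theta=\frac1{24\sqrt K},\qquad \rho_k=256^kh .$$

> **Algorithm 1: Long-Step RAC-LoRA**
>
> **Parameter:** a depth $N\ge0$. Put $\tau=\rho_N$. Give the two endpoints of $[0,\tau]$ level $N$.
>
> 1. For $k=N-1,\dots,0$:
>    - Take the points of $[0,\tau]$ whose distance from every long step or endpoint of level $j$ is at least $\rho_j4^{k-j}$, for every $j>k$.
>    - In each interval of this set, place as many non-overlapping cells of length $\rho_k$ as fit.
>    - Declare the initial segment of length $\theta\rho_k$ of each cell a *long step of level $k$*.
> 2. Split each remaining gap of $[0,\tau]$ into the fewest equal *short steps* of length at most $h/(512K)$.
> 3. Let $\eta_0,\dots,\eta_{T-1}$ be the lengths of all steps, from left to right.
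> 4. For $t=0,\dots,T-1$, sample $B^t$ and apply (1) with $\gamma_t=\eta_t/\lambda$.

**Description of the algorithm.** Steps 1–3 do not look at the loss, and the links are those of RAC-LoRA. Each long step has a margin on both sides. The margin after it keeps smaller long steps away until its noise has partly decayed. The margin before it lets their noise decay before it can be amplified. The margins shrink quickly enough that every level still covers a fraction $\Theta(\theta)$ of the remaining time.

## 5 Theory

### 5.1 Comparison with the gradient flow

Put $V^t=H^tg^t/\lambda$. Then, conditionally on the past,

$$W^{t+1}=W^t-\eta_tV^t,\qquad \mathbb E[V^t]=\nabla f(W^t),\qquad \mathbb E\|V^t\|^2\le K\big(\|\nabla f(W^t)\|^2+\sigma^2\big). \tag{4}$$

Lemma 5.1 and Theorems 5.2 and 5.3 use no property of the method other than (4). Define

$$\tau_t=\sum_{i<t}\eta_i,\qquad D_{i,t}=\tau_t-\tau_{i+1},\qquad e_i=\eta_i^2\,\mathbb E\|V^i\|^2,\qquad e_{-1}=R^2 .$$

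Thus $D_{i,t}$ is the flow time between the end of step $i$ and the start of step $t$.

**Lemma 5.1.** *Under Assumption 2.1 and (4), every nonnegative schedule satisfies*

$$\mathbb E\|W^t-W^\star\|^2\le\sum_{i=-1}^{t-1}e_i,\qquad \mathbb E\|\nabla f(W^t)\|^2\le32\sum_{i=-1}^{t-1}\frac{e_i}{(D_{i,t}+h)^2}.$$

The lemma places no upper limit on the stepsizes. Together with (4), it reduces the analysis to a system of linear inequalities.

### 5.2 Convergence results

Let $\delta=1/(600\sqrt K)$.

**Theorem 5.2.** *Let Assumptions 2.1–2.3 hold and put $M=256^N$. Algorithm 1 uses $T\le516\,K M^{1-\delta}$ links, and its last iterate satisfies*

$$\mathbb E[f(W^T)]-f^\star\le\frac{16LR^2}{M}+\frac{\sigma^2M}{2L},\qquad \mathbb E\|\nabla f(W^T)\|^2\le\frac{128L^2R^2}{M^2}+3\sigma^2 .$$

Given a budget $T\ge516K$, take the largest $N$ with $516KM^{1-\delta}\le T$ and pad the schedule with zeros. For exact gradients this gives

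$$\mathbb E[f(W^T)]-f^\star\le2^{12}LR^2\Big(\frac{516}{\lambda T}\Big)^{1+\sqrt\lambda/600}. \tag{5}$$

Next, suppose that $f$ also satisfies the PL condition $\frac12\|\nabla f\|^2\ge\mu(f-f^\star)$, with $\kappa=L/\mu\ge1$.

**Theorem 5.3.** *Let Assumptions 2.1–2.3 and the PL condition hold. Let $M=256^N$ be the least power of $256$ with $M\ge64\kappa$. Each run of Algorithm 1 uses $O(K\kappa^{1-\delta})$ links. The output $W$ of $k$ consecutive runs satisfies*

$$\mathbb E[f(W)]-f^\star\le2^{-k}\big(f(W^0)-f^\star\big)+2^{14}\sigma^2/\mu .$$

**Remark.** Isotropy is not needed for acceleration. Suppose that gradients are exact and $S=\mathbb E[H^t]\succ0$, as in Malinovsky et al. (2024). In the inner product $\langle X,S^{-1}Y\rangle$, the gradient of $f$ is $S\nabla f$, and it is $L\lambda_{\max}(S)$-Lipschitz. The direction $V^t=H^t\nabla f(W^t)$ satisfies (4) with $K=1/\lambda_{\min}(S)$. Both theorems then apply in this inner product, with $\gamma_t=\eta_t$.

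### 5.3 Optimality

In this subsection gradients are exact. Let $\mathcal Q_{\mu,L}$ be the class of losses (2) with $\mu I\preceq\Sigma\preceq LI$. These losses have $f^\star=0$. Let $T^\star(\varepsilon)$ be the least length of a schedule that guarantees $\mathbb E[f(W^T)]\le\varepsilon f(W^0)$ on the whole class.

**Theorem 5.4.** *Let Assumption 2.2 hold with $\lambda\le1/2$. For all $\kappa\ge1$ and $0<\varepsilon\le1/2$,*

$$\frac{\kappa^{1/p(\lambda)}}{52\lambda}\log\frac1\varepsilon\ \le\ T^\star(\varepsilon)\ \le\ \frac{34\,\kappa^{1/p(\lambda)}}{\lambda}\Big\lceil\log_2\frac1\varepsilon\Big\rceil .$$

**Corollary 5.5.** *Let $\lambda\le1/2$. For every schedule of length $T\ge1/\lambda$, some loss satisfying Assumption 2.1 has*

$$\mathbb E[f(W^T)]-f^\star\ge\frac{LR^2}{2e\,(52\lambda T)^{p(\lambda)}}.$$

*Hence the supremum $p^\star$ of the exponents attainable by schedules on smooth convex losses satisfies*

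$$1+\frac{\sqrt\lambda}{600}\ \le\ p^\star\ \le\ 1+\frac2\pi\arcsin\sqrt\lambda .$$

The formula $p(\lambda)$ runs from the classical exponent $1$ at $\lambda=0$ to the Chebyshev exponent $2$ at $\lambda=1$. It rules out the silver rate whenever $\lambda\le1/6$.

Theorems 5.3 and 5.4 also show when the guarantee $\lambda^{-1}\kappa\log(1/\varepsilon)$ of Malinovsky et al. can be improved on convex losses. Schedules improve it by a factor tending to infinity if and only if $\lambda\log^2\kappa\to\infty$.

Finally, we allow the stepsizes to adapt.

**Theorem 5.6.** *Let the factors $B^t$ be standard Gaussian, so that $\lambda=r/m$. Fix $\xi\in(0,1)$, and assume that*

$$\lambda':=\lambda\frac{(1+\xi)^4}{1-\xi}\le\frac12,\qquad J:=1+\Big\lfloor\frac{\log\kappa}{\log(1+\xi)}\Big\rfloor\le n .$$

*There is a loss $f\in\mathcal Q_{\mu,L}$ with the following property. Let each $\gamma_t\in\mathbb R$ be chosen with full knowledge of $f$, the past and the current sketch. Then, with probability at least $1-2JTe^{-r\xi^2/12}$,*

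$$f(W^t)\ge\frac{f(W^0)}{J}\exp\big(-52\lambda'\kappa^{-1/p(\lambda')}\,t\big)>0\qquad\text{for all }t\le T.$$

## 6 Conclusion

A chain of random low-rank updates can be accelerated on all smooth convex losses with no optimizer state. The best possible gain in the exponent is of order $\sqrt{r/m}$, and for least squares it is given exactly by an arcsine formula.

For general convex losses, the constant in front of $\sqrt{r/m}$ remains undetermined. The constants of Algorithm 1 were chosen to keep the proof short, and we make no claim about its practical speed. The lower bounds concern update (1), with one gradient step per independent sketch. They do not cover other inner solvers.

# Appendix

## A Comparison with the Gradient Flow

### A.1 Three facts about the flow

Let $S_uY$ be the solution at time $u$ of $\dot Y=-\nabla f(Y)$, started at $Y$. For all $Y,Z$ and $u>0$,

$$\|S_uY-S_uZ\|\le\|Y-Z\|, \tag{6}$$

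$$\|S_uY-Z\|^2\le\|Y-Z\|^2+2u\big(f(Z)-f(S_uY)\big), \tag{7}$$

$$\|\nabla f(S_uY)\|^2\le\|\nabla f(Z)\|^2+\|Y-Z\|^2/u^2 . \tag{8}$$

These facts are classical (Brezis, 1973; Ambrosio et al., 2008, Chapter 4). We recall the proof.

Monotonicity of $\nabla f$ gives (6). Applying (6) to $Y$ and $S_\epsilon Y$ and letting $\epsilon\to0$ shows that $\|\nabla f(Y_u)\|$ is nonincreasing, where $Y_u=S_uY$. By convexity,

$$\frac{d}{du}\Big[2u\big(f(Y_u)-f(Z)\big)+\|Y_u-Z\|^2\Big]\le-2u\|\nabla f(Y_u)\|^2 .$$

Integrating, we get

$$2u\big(f(Y_u)-f(Z)\big)+\|Y_u-Z\|^2+u^2\|\nabla f(Y_u)\|^2\le\|Y-Z\|^2 .$$

This contains (7). Since $f(Y_u)-f(Z)\ge\langle\nabla f(Z),Y_u-Z\rangle$, the first two terms sum to at least $-u^2\|\nabla f(Z)\|^2$. This gives (8).

### A.2 Proof of Lemma 5.1

The first step is a stochastic form of a standard comparison between a discrete scheme and its flow (see Nochetto et al., 2000). The second uses dyadic windows before the last iterate, a device also used by Jain et al. (2019).

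**Step 1: distance to a flow.** For $s\ge0$ and $u\ge\tau_s$, let $Y_s(u)=S_{u-\tau_s}W^s$. Let $Y_{-1}(u)=W^\star$ for all real $u$.

Fix $i\ge\max(s,0)$, and put $Y=Y_s(\tau_i)$ and $Y'=S_{\eta_i}Y$. Both are determined before step $i$. Conditionally on the past, (4) and convexity give

$$\mathbb E\|W^{i+1}-Y'\|^2\le\|W^i-Y'\|^2-2\eta_i\big(f(W^i)-f(Y')\big)+\eta_i^2\,\mathbb E\|V^i\|^2 .$$

By (7) with $Z=W^i$, the first two terms on the right sum to at most $\|W^i-Y\|^2$. Iterating and then using (6), we obtain

$$\mathbb E\|Y_{s'}(u)-Y_s(u)\|^2\le\sum_{i=s}^{s'-1}e_i\qquad(-1\le s\le s'), \tag{9}$$

whenever $Y_{s'}(u)$ is defined. The case $s=-1$, $s'=t$, $u=\tau_t$ is the first claim.

**Step 2: the gradient.** For $l\ge0$, put $u_l=\tau_t-(2^l-1)h$. Let $s_l$ be the largest $s\in\{0,\dots,t\}$ with $\tau_s\le u_l$, and let $s_l=-1$ if $u_l<0$. In particular, $s_0=t$. Define

$$Z_{l+1}=Y_{s_{l+1}}(u_l),\qquad \Delta_l=\|Y_{s_l}(u_l)-Z_{l+1}\|^2 .$$

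Since $Y_{s_0}(u_0)=W^t$, smoothness gives

$$\|\nabla f(W^t)\|^2\le2\|\nabla f(Z_1)\|^2+2\Delta_0/h^2 .$$

For $l\ge1$ we have $Z_l=S_{2^{l-1}h}Y_{s_l}(u_l)$, so (8) gives

$$\|\nabla f(Z_l)\|^2\le\|\nabla f(Z_{l+1})\|^2+\Delta_l/(2^{l-1}h)^2 .$$

For large $l$, $Z_l=W^\star$. Summing these inequalities and applying (9), we get

$$\mathbb E\|\nabla f(W^t)\|^2\le\sum_{l\ge0}\frac{32}{(2^{l+1}h)^2}\sum_{s_{l+1}\le i<s_l}e_i .$$

Every $i$ in the inner sum has $\tau_{i+1}>u_{l+1}$, that is, $D_{i,t}+h<2^{l+1}h$. The second claim follows. ∎

## B Analysis of Long-Step RAC-LoRA

### B.1 Proof of Theorem 5.2

**Step 1: the number of links.** For $k<N$, let $n_k$ be the number of long steps of level $k$. Set $n_N=1$ and $C_k=n_k\rho_k$. Let $E_k$ be the length of the part of $[0,\tau]$ not covered by long steps of level at least $k$. Then $E_N=C_N=\tau$, and for $k<N$,

$$E_k=E_{k+1}-\theta C_k,\qquad C_k\le E_{k+1}.$$

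Since $\theta\le1/24$, it follows that $C_j\le(24/23)^{j-k}E_{k+1}$ for $k<j\le N$.

When level $k$ is placed, the margins of level $j$ remove length at most $2n_j\rho_j4^{k-j}$. At most $\sum_{j>k}n_j$ intervals remain, and the cells leave less than $\rho_k$ of each unused. Therefore

$$C_k\ge E_{k+1}-\sum_{j>k}C_j\big(2\cdot4^{k-j}+256^{k-j}\big)\ge\Big(1-\frac{12}{17}-\frac3{733}\Big)E_{k+1}\ge\frac{E_{k+1}}4 .$$

Hence $E_k\le\tau(1-\theta/4)^{N-k}$.

Put $b=256(1-\theta/4)\ge253$. Then $E_0\le hb^N$ and $n_k\le E_{k+1}/\rho_k\le256\,b^{N-k-1}$. There are thus at most $2(b^N-1)$ long steps, and at most one more gap than long steps. This gives

$$T\le512Kb^N+4(b^N-1)+1\le516Kb^N .$$

Finally, $b\le256\,e^{-1/(96\sqrt K)}\le256^{1-\delta}$, because $96\log256<600$.

**Step 2: eliminating the short steps.** Put $G_t=\mathbb E\|\nabla f(W^t)\|^2+\sigma^2$, so that $e_i\le K\eta_i^2G_i$ for $i\ge0$. Let $\mathcal L$ consist of $-1$ and the indices of the long steps. We claim that

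$$G_t\le2\sigma^2+64\,U_t,\qquad\text{where}\quad U_t=\sum_{s\in\mathcal L,\ s<t}\frac{e_s}{(D_{s,t}+h)^2}. \tag{10}$$

A short step $i$ has $\eta_i\le h$ and $e_i\le h\eta_iG_i/512$. For $x\ge h$ we have $\eta_i/x^2\le2\big(1/x-1/(x+\eta_i)\big)$. Telescoping gives

$$\sum_{\text{short }i>s}\frac{\eta_i}{(D_{s,i}+h)^2}\le\frac2h,\qquad\sum_{\text{short }i<t}\frac{\eta_i}{(D_{i,t}+h)^2}\le\frac2h . \tag{11}$$

For a short step with $s<i<t$, put $x=D_{s,i}+h$ and $y=D_{i,t}+h$. Then $x+y=D_{s,t}+2h-\eta_i\ge D_{s,t}+h$. Also $(xy)^{-2}\le2(x^{-2}+y^{-2})/(x+y)^2$. By (11),

$$\sum_{\text{short }i,\ s<i<t}\frac{\eta_i}{(D_{s,i}+h)^2(D_{i,t}+h)^2}\le\frac8{h(D_{s,t}+h)^2}. \tag{12}$$

Assume (10) at all times before $t$. Lemma 5.1, (11) and (12) give

$$G_t\le\sigma^2+32U_t+\frac{32h}{512}\Big(\frac{4\sigma^2}h+\frac{512\,U_t}{h}\Big)=\frac54\sigma^2+64U_t .$$

This proves (10) by induction.

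**Step 3: the long steps.** Put $\Gamma=128R^2/\tau^2+4\sigma^2$. Let $t$ be the index of a long step of level $k$, or let $t=T$ and $k=N$. We prove by induction on $t$ that

$$G_t\le32^{N-k}\,\Gamma. \tag{13}$$

We have $K\theta^2=1/576$. By the induction hypothesis, an earlier long step $s$ of level $j$ therefore has

$$e_s\le32^{N-j}\,\Gamma\rho_j^2/576 . \tag{14}$$

The right endpoints of the steps of level $j$ are at least $\rho_j$ apart. If those before $t$ all satisfy $D_{s,t}\ge\rho_j/x_j$, then

$$\sum_{s<t\text{ of level }j}\frac{\rho_j^2}{D_{s,t}^2}\le\sum_{i\ge0}\frac1{(1/x_j+i)^2}\le x_j^2+x_j .$$

The construction supplies the following values.

| Level | Lower bound on $D_{s,t}$ | $x_j$ | Upper bound on $\sum_j32^{k-j}(x_j^2+x_j)$ |
|---|---|---|---|
| $j>k$ | $\rho_j4^{k-j}$ | $4^{j-k}$ | $5/4$ |
| $j=k$ | $(1-\theta)\rho_k$ | $24/23$ | $11/5$ |
| $j<k$ | $\rho_k4^{j-k}$ | $64^{j-k}$ | $65/64$ |

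The last column sums to less than $9/2$. The margin at the left endpoint gives $D_{-1,t}\ge\tau4^{k-N}$. Substituting into (10), we obtain

$$G_t\le2\sigma^2+\frac{64R^2}{\tau^2}16^{N-k}+\frac{64}{576}\cdot\frac92\cdot32^{N-k}\Gamma\le32^{N-k}\Gamma .$$

This proves (13). In particular $G_T\le\Gamma$, which is the gradient bound of the theorem because $\tau=M/L$.

**Step 4: the loss.** There are at most $\tau/\rho_j$ steps of level $j$, and $R^2\le\Gamma\tau^2/128$. By (14),

$$\sum_{s\in\mathcal L}e_s\le R^2+\frac{\Gamma\tau^2}{576}\sum_{i\ge1}8^{-i}\le\frac{\Gamma\tau^2}{120}.$$

By (10) and (11), together with $h\le\tau$ and $\sigma^2\le\Gamma/4$,

$$\sum_{\text{short }i}e_i\le\frac{h\tau\sigma^2}{256}+\frac14\sum_{s\in\mathcal L}e_s\le\frac{\Gamma\tau^2}{1024}+\frac{\Gamma\tau^2}{480}.$$

Lemma 5.1 now gives $\mathbb E\|W^T-W^\star\|^2\le\Gamma\tau^2/64$. By convexity and the Cauchy–Schwarz inequality,

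$$\mathbb E[f(W^T)]-f^\star\le\sqrt{G_T\,\mathbb E\|W^T-W^\star\|^2}\le\frac{\Gamma\tau}8=\frac{16R^2}\tau+\frac{\sigma^2\tau}2 .\qquad∎$$

### B.2 Proof of Theorem 5.3

The PL condition implies $f(W)-f^\star\ge\frac\mu2\operatorname{dist}(W,\arg\min f)^2$. We recall the standard argument. Along the flow, $\sqrt{f-f^\star}$ decreases at rate at least $\sqrt{\mu/2}\,\|\nabla f\|$. The flow from $W$ therefore has length at most $\sqrt{2(f(W)-f^\star)/\mu}$, and it converges to a minimizer.

Apply Theorem 5.2 to each run, conditionally on its starting point, with $W^\star$ the nearest minimizer. The expected gap $F_k$ after $k$ runs satisfies

$$F_{k+1}\le\frac{32\kappa}{M}F_k+\frac{\sigma^2M}{2L}\le\frac12F_k+\frac{\sigma^2M}{2L}.$$

Unrolling the recursion and using $M\le2^{14}\kappa$ proves both claims. ∎

## C Analysis of Least Squares

Throughout this appendix, $\lambda\le1/2$. We rescale so that $L=1$ and $\mu=1/\kappa$. Write $p=p(\lambda)$, $\alpha=1/p$ and $\varphi=\log q_\lambda$. Then

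$$\frac23\le\alpha<1,\qquad\frac{4}{3\pi}\sqrt\lambda\le1-\alpha\le\sqrt\lambda .$$

We test $\varphi$ against a measure on the curvatures, as is usual in logarithmic potential theory (Saff and Totik, 1997). Rate exponents determined by an angle in the complex plane also appear in Yarotsky (2025), for methods with memory.

### C.1 A measure on the curvatures

The function $\varphi$ is nonnegative outside $(0,2)$. It decreases on $[0,1]$ and increases afterwards, with minimum $\log(1-\lambda)\ge-2\lambda$. It is convex on $[0,2]$, because

$$\varphi''(s)=\frac{2\lambda\big(1-\lambda-\lambda(s-1)^2\big)}{q_\lambda(s)^2}.$$

In particular, $\varphi(s)\ge\varphi'(0)s=-2\lambda s$ for all $s\ge0$.

Let $\psi=\pi/2+\arcsin\sqrt\lambda$. Then $q_\lambda(s)=|1+\sqrt\lambda e^{i\psi}s|^2$ and $\alpha\psi=\pi/2$. For $|\arg z|<\pi$, integration by parts and Euler's reflection formula give

$$\int_0^\infty\log(1+zs)\,s^{-1-\alpha}\,ds=\frac{\pi z^\alpha}{\alpha\sin\pi\alpha}.$$

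At $z=\sqrt\lambda e^{i\psi}$ the right side is purely imaginary. Hence

$$\int_0^\infty\varphi(s)\,s^{-1-\alpha}\,ds=0. \tag{15}$$

**Lemma C.1.** *For any real $\gamma_0,\dots,\gamma_{T-1}$, there is $a\in[\mu,1]$ with*

$$\prod_{t<T}q_\lambda(\gamma_ta)\ge\exp\big(-52\lambda\kappa^{-\alpha}T\big).$$

*Proof.* Let $\nu$ be the measure with density $a^{-1-\alpha}$ on $(\mu,1)$, an atom of mass $\mu^{-\alpha}/(1-\alpha)$ at $\mu$, and an atom of mass $16/\sqrt\lambda$ at $1$. Its total mass is at least $\kappa^\alpha/\sqrt\lambda$. A maximum is at least an average, so it suffices to prove that

$$\int\varphi(\gamma a)\,d\nu(a)\ge-52\sqrt\lambda\qquad\text{for all real }\gamma. \tag{16}$$

If $\gamma\le0$ or $\gamma\mu\ge2$, the integrand is nonnegative. Otherwise, convexity gives $\varphi(\gamma a)\le(a/\mu)\varphi(\gamma\mu)$ for $0\le a\le\mu$. Thus the atom at $\mu$ contributes at least $\int_0^\mu\varphi(\gamma a)a^{-1-\alpha}da$. By (15),

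$$\int\varphi(\gamma a)\,d\nu(a)\ge\frac{16}{\sqrt\lambda}\varphi(\gamma)-I,$$

where

$$I=-\int_0^1\varphi(\gamma a)a^{-1-\alpha}da=\int_1^\infty\varphi(\gamma a)a^{-1-\alpha}da .$$

Put $x=\sqrt\lambda\gamma$. In the first integral use $\varphi(s)\ge-2\lambda s$. In the second use $\varphi(\gamma a)\le\log(1+x^2)+2\log a$. This gives

$$I\le\frac{2\lambda\gamma}{1-\alpha}\le5x,\qquad I\le\frac32\log(1+x^2)+\frac92 .$$

If $\gamma\le4$, then $16\varphi(\gamma)/\sqrt\lambda-I\ge-32\sqrt\lambda-20\sqrt\lambda$, as required.

If $\gamma>4$, then $\varphi(\gamma)\ge\log(1+x^2/2)\ge\frac12\log(1+x^2)$. There are two cases.

- For $x\le1$, we get $16\varphi(\gamma)/\sqrt\lambda\ge4x^2/\sqrt\lambda=4\gamma x\ge I$.
- For $x\ge1$, we get $16\varphi(\gamma)/\sqrt\lambda\ge8\log(1+x^2)\ge I$, since $\frac{13}2\log2>\frac92$.

This proves (16). ∎

### C.2 Proof of Theorem 5.4

Put $Q(a)=\prod_tq_\lambda(\gamma_ta)$. Apply (3) in an eigenbasis of $\Sigma$. It shows that the worst value of $\mathbb E[f(W^T)]/f(W^0)$ over $\mathcal Q_{\mu,L}$ is $\max_{a\in[\mu,1]}Q(a)$, attained at some $\Sigma=aI$. Lemma C.1 gives the lower bound.

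For the upper bound, let $P=\lceil(4\kappa/\sqrt\lambda)^\alpha\rceil\le8\kappa^\alpha/\sqrt\lambda$. Use the stepsizes

$$(P/j)^p\quad(j=2,\dots,P),$$

together with $P'=\lceil2P/(p-1)\rceil$ steps of size $1$. The length of this schedule is at most $P(1+\pi/\sqrt\lambda)\le34\kappa^\alpha/\lambda$. We show that $Q\le1/2$ on $[\mu,1]$. Repeating the schedule then proves the theorem.

Fix $a\in[\mu,1]$. Put $z=aP^p\ge4/\sqrt\lambda$ and $\chi(y)=\varphi(zy^{-p})$. A change of variables in (15) gives $\int_0^\infty\chi=0$. Since $\varphi(s)\ge-2\lambda s$ and $\varphi(a)\le-\lambda a$,

$$\sum_{j>P}\chi(j)\ge-\frac{2\lambda aP}{p-1}\ge P'\varphi(a).$$

Therefore

$$\log Q(a)=\sum_{j=2}^P\chi(j)+P'\varphi(a)\le\sum_{j\ge2}\chi(j).$$

The function $\chi$ decreases on $(0,z^\alpha]$, increases afterwards, and is at least $-\log2$. Let $j_0=\lfloor z^\alpha\rfloor\ge1$. Bound $\chi(j)$ by $\int_{j-1}^j\chi$ for $j\le j_0$, and by $\int_j^{j+1}\chi$ for $j>j_0$. We obtain

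$$\log Q(a)\le-\int_0^1\chi-\int_{j_0}^{j_0+1}\chi\le-\chi(1)+\log2 .$$

Hence $Q(a)\le2/q_\lambda(z)\le2/(1+\lambda z^2/2)\le2/9$. ∎

### C.3 Proof of Corollary 5.5

Apply Lemma C.1 with $\kappa=(52\lambda T)^p$. It gives $a\in[1/\kappa,1]$ with $Q(a)\ge1/e$. For $\Sigma=aI$, we have $\mathbb E[f(W^T)]=\frac12aQ(a)R^2\ge R^2/(2e\kappa)$. The lower bound on $p^\star$ is (5). ∎

### C.4 Proof of Theorem 5.6

Take $\Sigma$ diagonal, with entries $a_j=(1+\xi)^{-j}$ for $0\le j<J$ and all other entries equal to $1$. These entries lie in $[\mu,1]$. Every $a\in[\mu,1]$ has an index $j<J$ with $a\le a_j\le(1+\xi)a$.

Let $w_j^t$ be the corresponding columns of $W^t-W^\star$. Choose $W^\star$ so that $a_j\|w_j^0\|^2=1$ for $j<J$ and the other columns of $W^0-W^\star$ vanish.

Put $b_{t,j}=\|H^tw_j^t\|^2/\|w_j^t\|^2$, with $b_{t,j}=\lambda$ if $w_j^t=0$. The projection $H^t$ is uniformly random of rank $r$ and independent of $w_j^t$. For such a projection, Dasgupta and Gupta (2003, Lemma 2.2) bound $\Pr[b_{t,j}\le c\lambda]$ for $c<1$, and $\Pr[b_{t,j}\ge c\lambda]$ for $c>1$, by $\exp\big(\frac r2(1-c+\log c)\big)$. For $c=1\pm\xi$ this is at most $e^{-r\xi^2/12}$. So, with the stated probability,

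$$|b_{t,j}-\lambda|\le\xi\lambda\qquad\text{for all }t<T,\ j<J.$$

We argue pathwise on this event. Put $\gamma_t'=\max(\gamma_t,0)(1-\xi)/(1+\xi)^2$, and let $a\le a_j\le(1+\xi)a$. If $\gamma_t\ge0$, then (3) gives

$$\frac{\|w_j^{t+1}\|^2}{\|w_j^t\|^2}\ge1-2\lambda(1+\xi)^2\gamma_ta+\lambda(1-\xi)\gamma_t^2a^2=q_{\lambda'}(\gamma_t'a).$$

If $\gamma_t<0$, the ratio is at least $1=q_{\lambda'}(\gamma'_ta)$.

Now fix $t\le T$, and apply Lemma C.1 with $\lambda'$ to the realized numbers $\gamma_0',\dots,\gamma_{t-1}'$. It yields a value $a$, and hence a column $j$, with

$$\|w_j^t\|^2\ge\exp\big(-52\lambda'\kappa^{-1/p(\lambda')}t\big)\,\|w_j^0\|^2 .$$

This column carries a fraction $1/J$ of the initial loss, which completes the proof. ∎
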